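\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\ii}{\mathrm i}
\newcommand{\bG}{\mathbf\Gamma}
\newcommand{\bF}{\mathbf F}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\bf Three periods generically identify state dependence under any number of interactive effects, given light-tailed loadings and independent non-Gaussian errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the dynamic panel model with $r$ interactive effects and a fixed number $T$ of periods. Covariance and quasi-differencing arguments need $T$ to grow with $r$; Bai and Mones (2025) prove global identification for almost all factors when $T\ge 2r+2$. We show that the joint distribution of three periods identifies the autoregressive coefficient for almost all factors, whatever their number and without a known bound on it. The loadings may be arbitrarily dependent. Beyond martingale-difference errors, we require that the second-period error be non-Gaussian and independent of the other unobservables, and that the loadings have tails of order at most $\exp(-c|x|^p)$ for some $p>1$. If $p>2$, as with bounded loadings, that error may have any nondegenerate law. A second theorem moves the conditions on the error to the initial residual, which need only be independent of the loadings, provided the moment generating function of the first outcome has no multiple zero. Counterexamples show that two periods do not suffice and that the tail and independence conditions cannot be dropped. The proofs turn complex zeros of a moment generating function into instruments that are orthogonal to all heterogeneity. When the errors are also light-tailed and non-Gaussian, these instruments give a $\sqrt N$-asymptotically normal estimator.
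\end{abstract}

\section{Introduction}

Let the outcomes of $N$ individuals over $T$ periods follow
\begin{equation}\label{eq:model}
y_{it}=\alpha y_{i,t-1}+\delta_t+f_t'\lambda_i+\varepsilon_{it},
\end{equation}
with time effects $\delta_t$, factors $f_t\in\R^r$, loadings $\lambda_i\in\R^r$ and errors $\varepsilon_{it}$, none of which is observed. Outcomes persist for two reasons: state dependence, measured by $\alpha$, and heterogeneity, carried by $\lambda_i$. Telling the two apart is an old problem (Heckman, 1981). We consider it for large $N$ and fixed $T$.

The available methods need more periods for every added factor. Quasi-differencing (Holtz-Eakin, Newey and Rosen, 1988; Ahn, Lee and Schmidt, 2013) requires $T>r$. Covariance methods are limited by the bound of Ledermann (1937); see Bekker and ten Berge (1997) for the static model and Bai (2024) for local identification of the dynamic one. The nonparametric analysis of Freyberger (2018) uses at least $2r+1$ periods. Bai and Mones (2025) prove that the first two moments identify \eqref{eq:model} globally, for almost all factors, when $r$ is known and $T\ge2r+2$. They close by asking whether a shorter panel would do. Their ARMA extension (Bai and Mones, 2026) also assumes more than $2r$ periods. In each case the researcher must maintain that heterogeneity has low dimension relative to the length of the panel.

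We show that this restriction can be removed if one error is independent, rather than mean independent, of the other unobservables. Suppose that the errors are martingale differences, that $\varepsilon_{i2}$ is independent of the loadings, the initial condition and $\varepsilon_{i3}$, and that it is not Gaussian. Suppose also that $\E\exp(c\|\lambda_i\|^p)<\infty$ for some $c>0$ and $p>1$. Then \emph{three periods identify $\alpha$ for every $r$ and almost all factors} (Theorem~\ref{thm:I}). The competing models must meet the same conditions on errors and tails, but they may have any number of factors, in any configuration. If $p>2$, any nondegenerate law of $\varepsilon_{i2}$ is allowed. Theorem~\ref{thm:M} reaches the same conclusion when the independent error is the residual of the initial condition and the moment generating function of $y_{i1}$ has no multiple zero. It leaves all later errors as general martingale differences.

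An example conveys the idea. If $\varepsilon_{i2}$ is uniform on $[-1,1]$, then $y_{i2}$ modulo $2$ is uniform whatever the loadings are. Hence $\exp(\ii\pi y_{i2})$ is uncorrelated with every function of $\lambda_i$, and it is a valid instrument in the undifferenced equation for $y_{i3}$. The same is true of $\exp(zy_{i2})$ at any complex zero $z$ of $\E\exp(z\varepsilon_{i2})$.

Two difficulties remain. First, the error law is unknown and need not have a moment generating function. We show that if two values of $\alpha$ fit the data, then the errors inherit the light tails of the loadings, so a zero must exist. Second, the loadings produce zeros of their own, which give invalid instruments. We show that, for almost all factors, a third period separates the two kinds.

The closest earlier work is Gassiat, Le Corff and Leh\'ericy (2022). They recover the law of a signal with lighter than Gaussian tails from noisy observations, when the noise has an unknown law and two independent blocks. The use of the growth and zeros of entire transforms to separate two unknown laws is theirs, and our relevance condition and the case $p>2$ are modeled on their assumptions. In their problem, the coordinates in which the noise is independent are known. Here they depend on $\alpha$ and are the object of interest.

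A second line of work identifies linear systems from non-Gaussianity (Reiers{\o}l, 1950; Kagan, Linnik and Rao, 1973, Chapter~10; Hoyer et al., 2008; Lewbel, Schennach and Zhang, 2024). There the latent variables can outnumber the observed ones, but the non-Gaussian ones are mutually independent. Our loadings need not be a linear transformation of independent variables. Finally, it is classical that a zero of the transform gives a function with mean zero under every shift of the error law (see Mattner, 1993). Searching for such functions, given a specified outcome density, is the principle of functional differencing (Bonhomme, 2012; Bonhomme, Dano and Graham, 2025).

Our assumptions on the unobservables are stronger than those of Bai and Mones (2025), and we identify only the dynamics. Our results therefore do not contain theirs.

Section~\ref{sec:frame} sets out the framework. Section~\ref{sec:id} proves the two identification theorems and gives counterexamples when their conditions fail. Section~\ref{sec:ext} treats general linear dynamics under independent errors, and nonparametric dynamics under further conditions. Section~\ref{sec:est} constructs an estimator, and Section~\ref{sec:end} concludes.

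\section{Framework}\label{sec:frame}

\subsection{The model in matrix form}

Individuals are independent draws from one population, so we drop the index $i$. We write $\ii$ for the imaginary unit. As in Bai and Mones (2025), the first observation is written in reduced form, $y_1=\delta_1+f_1'\lambda+\varepsilon_1$, and \eqref{eq:model} holds for $t\ge2$. With $\bF=(f_1,\dots,f_T)'$,
\begin{equation}\label{eq:stack}
y=\bG(\delta+\bF\lambda+\varepsilon),
\end{equation}
where $\bG$ is lower triangular with entries $\alpha^{t-s}$ for $t\ge s$.

We do not normalize $\bF$, and $r$ may exceed $T$. In particular, any decomposition $y=\mu+\bG\varepsilon$ with a random vector $\mu\in\R^T$ has the form \eqref{eq:stack}: take $\lambda=\mu$, $\bF=\bG^{-1}$ and $\delta=0$. Once $r$ is unrestricted, each individual may thus have a separate effect in every period.

\subsection{The identification problem}

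A \emph{structure} consists of $r$, $\alpha$, $\delta$, $\bF$ and the joint law of $(\lambda,\varepsilon)$. Two structures are \emph{equivalent} if they give $y$ the same law. The coefficient $\alpha$ of a structure is \emph{globally identified} in a class if every equivalent structure in that class has the same coefficient. Tildes mark the alternative structure.

``Almost every'' refers to Lebesgue measure on the factors of the true structure, with $\alpha$, $\delta$ and the law of $(\lambda,\varepsilon)$ held fixed. The alternative is never required to be generic.

Second moments say nothing about $\alpha$ in this setting. If $\mathbf\Sigma=\operatorname{Var}(y)$ is positive definite, then for every $\tilde\alpha$ and all small $d>0$, the matrix $\tilde\bG^{-1}\mathbf\Sigma(\tilde\bG^{-1})'-d\mathbf I$ is the covariance of a common component with $T$ factors.

\subsection{Assumptions, definitions, and classical results}

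The \emph{transform} of a random variable $X$ is $z\mapsto\E e^{zX}$. It is an entire function of $z\in\C$ if it is finite for all real $z$. A random vector $W$ is \emph{$p$-light} if $\E\exp(c\|W\|^p)<\infty$ for some $c>0$. Gaussian vectors and their finite mixtures are $2$-light, and bounded vectors are $p$-light for every $p$. Constants count as Gaussian.

\begin{assumption}\label{as:mdc}
The errors have finite variances, and $\E(\varepsilon_t\mid\lambda,\varepsilon_1,\dots,\varepsilon_{t-1})=0$ for $t\ge2$.
\end{assumption}

The next assumption concerns the loadings and one designated error $\xi$. It has two versions. Either may be chosen, and the chosen version applies to both structures being compared. The exponent $p$ may differ between them, in which case we use the smaller one.

\begin{assumption}\label{as:tail}
(a) $\lambda$ is $p$-light for some $p>1$, and $\xi$ is not Gaussian; or (b) $\lambda$ is $p$-light for some $p>2$, and $\xi$ is not constant.
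\end{assumption}

\begin{definition}
Among structures that satisfy Assumption~\ref{as:mdc}, with any number of factors:
\begin{itemize}
\item $\mathcal I$ contains those in which $\varepsilon_2$ is independent of $(\lambda,\varepsilon_1,\varepsilon_3)$ and Assumption~\ref{as:tail} holds with $\xi=\varepsilon_2$;
\item $\mathcal M$ contains those in which $\varepsilon_1$ is independent of $\lambda$ and Assumption~\ref{as:tail} holds with $\xi=\varepsilon_1$.
\end{itemize}
\end{definition}

In $\mathcal I$, the initial condition may depend on the loadings in any way. In $\mathcal M$, the conditional variances of the later errors may depend on the loadings and on the past. Neither class asks the errors to have more than two moments.

\begin{definition}
Let $\mu$ have an entire transform. A random vector $w$ is \emph{relevant} for $\mu$ if there is no $z\in\C$ such that $\E(e^{z\mu}\mid w)=0$ almost surely.
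\end{definition}

Relevance can fail only at a zero of the transform of $\mu$. It therefore always holds when $\mu$ is Gaussian. We use three known results.

\begin{lemma}\label{lem:strip}
Suppose that, for small imaginary $z$, $\E e^{zX}$ agrees with a function holomorphic near $0$. Then the interior of $\{x\in\R:\E e^{xX}<\infty\}$ is an interval $(x_-,x_+)$ containing $0$. The transform is holomorphic for $x_-<\operatorname{Re}z<x_+$ and cannot be continued analytically across a finite endpoint $x_\pm$.
\end{lemma}

\begin{lemma}\label{lem:zero}
Let the transform $\phi$ of $X$ satisfy
\begin{equation}\label{eq:growth}
\log\phi(x)\le C(1+|x|)^q\qquad(x\in\R)
\end{equation}
for some $C$ and $q\ge1$. If $\phi$ has no complex zero, then $X$ is Gaussian. If in addition $q<2$, then $X$ is constant.
\end{lemma}

\begin{lemma}\label{lem:null}
An entire function on $\C^r$ that is not identically zero vanishes only on a Lebesgue-null subset of $\R^r$.
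\end{lemma}

Lemma~\ref{lem:strip} is Theorem~7.1.1 of Lukacs (1970). For Lemma~\ref{lem:zero}, note that $|\phi(z)|\le\phi(\operatorname{Re}z)$. Hadamard's factorization theorem makes a zero-free $\phi$ the exponential of a polynomial of degree at most $q$, and by Marcinkiewicz (1939) that degree is at most two. For Lemma~\ref{lem:null}, see Mityagin (2020). By Young's inequality, a $p$-light variable with $p>1$ satisfies \eqref{eq:growth} with $q=p/(p-1)$.

\section{Global identification}\label{sec:id}

\subsection{Main results and outline of the proof}

\begin{theorem}\label{thm:I}
Let $T\ge3$ and take a structure in $\mathcal I$. If $y_1$ is relevant for $f_2'\lambda$, then $\alpha$ is globally identified in $\mathcal I$. For every $r$, $\alpha$, $\delta$, $f_2,\dots,f_T$ and every admissible law of $(\lambda,\varepsilon)$, this condition holds for almost every $f_1\in\R^r$.
\end{theorem}

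\begin{theorem}\label{thm:M}
Let $T\ge3$ and take a structure in $\mathcal M$. Suppose that the transform of $y_1$, if it is entire, has no multiple zero. Hold everything but $f_3$ fixed. Then $\alpha$ is globally identified in $\mathcal M$ for every $f_3$ outside a countable union of affine hyperplanes in $\R^r$.
\end{theorem}

\begin{remark}
Theorem~\ref{thm:I} restricts neither $\alpha$ nor $f_2,\dots,f_T$. It covers unit roots, and it covers additive fixed effects and individual trends alongside any number of other factors. Only the coefficients of the initial condition must be generic.
\end{remark}

\begin{remark}
The condition on zeros in Theorem~\ref{thm:M} concerns an observed distribution, and its failure is exceptional. Let $f_1'\lambda$ and $\varepsilon_1$ have entire transforms $A$ and $\phi$. Mix their laws with a point mass at zero, with weights $\tau$ and $\tau'$. The function $(1-\tau)A+\tau$ has a multiple zero only if $-\tau/(1-\tau)$ is one of the countably many critical values of $A$. The same applies to $(1-\tau')\phi+\tau'$. Each zero of the first function is a zero of the second for at most one $\tau'$. So the condition holds for almost every $(\tau,\tau')$.
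\end{remark}

Both proofs argue by contradiction. If $\tilde\alpha\ne\alpha$, Proposition~\ref{prop:tail} shows that the designated error of the alternative has a transform with a complex zero. That zero imposes restrictions on the observed law. Propositions~\ref{prop:pair}--\ref{prop:roots} show that the true structure violates them for almost all factors.

\subsection{Intermediate results}

\begin{proposition}\label{prop:tail}
Let $Y$ and $Y^+$ be integrable, and let $p>1$. Suppose their joint law has a representation
\begin{equation}\label{eq:rep}
Y=U+\xi,\qquad \E(Y^+-aY\mid U,V,\xi)=V,
\end{equation}
where $(U,V)$ is $p$-light and independent of $\xi$. Suppose it has a second such representation with $\tilde a\ne a$. Then the transforms of $Y$, $\xi$ and $\tilde\xi$ are entire and satisfy \eqref{eq:growth} with $q=p/(p-1)$.
\end{proposition}

\begin{proof}
Write $m$ and $\phi$ for the transforms of $Y$ and $\xi$, which for now are defined only on the imaginary axis. The functions $A(z)=\E e^{zU}$ and $B(z)=\E(Ve^{zU})$ are entire, and $A>0$ on $\R$. For imaginary $z$, \eqref{eq:rep} gives
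\begin{equation}\label{eq:basic}
m(z)=A(z)\phi(z),\qquad \E\{(Y^+-aY)e^{zY}\}=B(z)\phi(z).
\end{equation}
Near $0$, the second expression equals $mB/A$. Subtracting the corresponding identity for the other representation yields, for small imaginary $z$,
\begin{equation}\label{eq:ode}
\E(Ye^{zY})=H(z)m(z),\qquad H=\frac1{\tilde a-a}\Big(\frac BA-\frac{\tilde B}{\tilde A}\Big).
\end{equation}

\emph{Step 1: $m$ is entire.} The function $H$ is meromorphic and has no real pole. Hence $z\mapsto\exp\int_0^zH$ is holomorphic on a simply connected neighborhood of $\R$. Since $Y$ is integrable, \eqref{eq:ode} is a linear differential equation for $s\mapsto m(\ii s)$. It shows that $m(z)=\exp\int_0^zH$ for small imaginary $z$. By Lemma~\ref{lem:strip} and the identity theorem, this equality holds near $(x_-,x_+)$. The right side continues across every real point, so both endpoints are infinite. Thus
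\begin{equation}\label{eq:logm}
\log m(x)=\int_0^xH\qquad(x\in\R).
\end{equation}

\emph{Step 2: the growth of $m$.} Let $W=\|(U,V)\|$ and choose $c>0$ with $\E e^{cW^p}<\infty$. Let $\E_x$ denote expectation under the density $e^{xU}/A(x)$. By Jensen's inequality, $\log A(x)\ge x\E U$ and
\[
c(\E_xW)^p-|x|\,\E_xW\le\E_x(cW^p-xU)\le\log\E e^{cW^p}-\log A(x)\le C(1+|x|).
\]
If $\E_xW\ge1$, division by $\E_xW$ gives $c(\E_xW)^{p-1}\le(C+1)(1+|x|)$. In all cases, therefore,
\[
|B(x)/A(x)|=|\E_xV|\le\E_xW\le C'(1+|x|)^{1/(p-1)}.
\]
The same bound holds for $\tilde B/\tilde A$, so \eqref{eq:logm} gives \eqref{eq:growth} for $m$. By independence, $m=A\phi$ on $\R$. Hence $\log\phi(x)\le\log m(x)-x\E U$, and likewise for $\tilde\phi$.
\end{proof}

Under either version of Assumption~\ref{as:tail}, Lemma~\ref{lem:zero} now shows that $\tilde\phi$ has a zero. In version (b), this is because $p>2$ gives $q<2$.

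\begin{proposition}\label{prop:pair}
Suppose the law of $(w,Y,Y^+)$ has two representations of the form
\[
Y=h(w)+f'\lambda+\xi,\qquad Y^+=aY+h_+(w)+f_+'\lambda+\eta.
\]
In each, $h$ and $h_+$ are measurable, $\xi$ and $\eta$ are integrable, $\E(\eta\mid w,\lambda)=0$, $\xi$ is independent of $(w,\lambda,\eta)$, and Assumption~\ref{as:tail} holds. If $w$ is relevant for $f'\lambda$ in the first representation, then $\tilde a=a$.
\end{proposition}

\begin{proof}
Suppose $\tilde a\ne a$. Put $U=h(w)+f'\lambda$ and $V=h_+(w)+f_+'\lambda$. Let $K_n$ be the event that $h(w)$, $h_+(w)$, $\tilde h(w)$ and $\tilde h_+(w)$ all lie in $[-n,n]$. Its probability tends to one. Conditionally on $K_n$, both representations satisfy \eqref{eq:rep}, and the laws of $\xi$ and $\tilde\xi$ are unchanged. By Proposition~\ref{prop:tail} and Lemma~\ref{lem:zero}, $\phi$ and $\tilde\phi$ are entire and $\tilde\phi(z)=0$ for some $z$.

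By relevance, $\E(e^{zU}\mid w)$ is nonzero with positive probability. So there is a bounded complex function $b(w)$, vanishing outside some $K_n$, with $\E\{b(w)e^{zU}\}\ne0$. For real $s$, define
\[
J(s)=\E\big[b(w)\exp\{zY+\ii s(Y^+-\tilde aY)\}\big].
\]
In the second representation, $Y^+-\tilde aY$ is a function of $(w,\tilde\lambda,\tilde\eta)$. Hence $J(s)$ has the factor $\tilde\phi(z)$ and vanishes for all $s$. In the first representation, with $z_s=z+\ii s(a-\tilde a)$,
\[
J(s)=\phi(z_s)\,\E\big[b(w)\exp\{z_sU+\ii s(V+\eta)\}\big].
\]
The last expectation is continuous in $s$ and nonzero at $s=0$. Thus $\phi(z_s)=0$ for all small $s$. Since $a\ne\tilde a$, the entire function $\phi$ vanishes on a segment, and so everywhere. This contradicts $\phi(0)=1$.
\end{proof}

\begin{proposition}\label{prop:gen}
Fix any law of $(\lambda,\varepsilon_1)$ under which $\lambda$ is $p$-light for some $p>1$. For every $f\in\R^r$, the outcome $y_1=\delta_1+f_1'\lambda+\varepsilon_1$ is relevant for $f'\lambda$ for almost every $f_1$. The pairs $(f_1,f)$ at which relevance fails form a null set.
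\end{proposition}

\begin{proof}
Choose a real $s\ne0$ so small that $\E e^{\ii s\varepsilon_1}\ne0$. Then $L(v)=\E\exp(v'\lambda+\ii s\varepsilon_1)$ is entire on $\C^r$, and $L(0)\ne0$.

Suppose $\E(e^{zf'\lambda}\mid y_1)=0$ almost surely. Taking expectations shows that $z$ is a zero of the transform of $f'\lambda$. There are countably many such zeros, and they do not depend on $f_1$. Multiplying by $e^{\ii sy_1}$ before taking expectations gives $L(zf+\ii sf_1)=0$. For each $z$, Lemma~\ref{lem:null} confines $f_1$ to a null set. This proves the first claim.

Relevance fails exactly when, for some $z$, $\E\exp(zf'\lambda+\ii sy_1)=0$ for all real $s$. The exceptional pairs are thus the projection of a closed set of triples $(z,f_1,f)$. They form a $\sigma$-compact set, to which Fubini's theorem applies.
\end{proof}

For the class $\mathcal M$, write $m$ and $\phi$ for the transforms of $y_1$ and $\varepsilon_1$, and put $c_t(z)=\E(y_te^{zy_1})$. If $m$ is entire, so is $\phi$. The $c_t$ are then finite on $\C$ by the Cauchy--Schwarz inequality. Assumption~\ref{as:mdc} and the independence of $\varepsilon_1$ and $\lambda$ give, for $t\ge2$,
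\begin{equation}\label{eq:ct}
c_t(z)-\alpha c_{t-1}(z)=\E\{(\delta_t+f_t'\lambda)e^{zy_1}\}
=\phi(z)\,\E\{(\delta_t+f_t'\lambda)e^{z(\delta_1+f_1'\lambda)}\}.
\end{equation}

\begin{proposition}\label{prop:roots}
Take a structure in $\mathcal M$ for which $m$ is entire with no multiple zero. For $f_3$ outside a countable union of affine hyperplanes, every zero $z$ of $m$ satisfies
\[
c_1(z)c_3(z)=c_2(z)^2\quad\Longleftrightarrow\quad\phi(z)=0.
\]
\end{proposition}

\begin{proof}
If $\phi(z)=0$, then \eqref{eq:ct} gives $c_2=\alpha c_1$ and $c_3=\alpha c_2$ at $z$, and the equality follows.

Now let $m(z)=0$ and $\phi(z)\ne0$, so that $\E e^{zf_1'\lambda}=0$. By independence, $\E(\varepsilon_1e^{zy_1})=0$. With $v=\E(\lambda e^{zy_1})\in\C^r$, we obtain at $z$
\[
c_1=f_1'v,\qquad c_2=\alpha c_1+f_2'v,\qquad c_3=\alpha c_2+f_3'v.
\]
The zero is simple, so $c_1=m'(z)\ne0$ and $v\ne0$. The equality $c_1c_3=c_2^2$ reads $f_3'v=c_2^2/c_1-\alpha c_2$. None of $z$, $v$, $c_1$, $c_2$ depends on $f_3$. The real or the imaginary part of this equation therefore confines $f_3$ to an affine hyperplane. Finally, $m$ has at most countably many zeros.
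\end{proof}

\subsection{Proof of Theorems~\ref{thm:I} and~\ref{thm:M}}

\begin{proof}[Proof of Theorem~\ref{thm:I}]
Every structure in $\mathcal I$ represents $(w,Y,Y^+)=(y_1,y_2,y_3)$ as in Proposition~\ref{prop:pair}, with
\[
a=\alpha,\quad h(w)=\alpha w+\delta_2,\quad h_+=\delta_3,\quad(f,f_+)=(f_2,f_3),\quad(\xi,\eta)=(\varepsilon_2,\varepsilon_3).
\]
That proposition gives the first claim, and Proposition~\ref{prop:gen} gives the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:M}]
If $m$ is entire, exclude the hyperplanes of Proposition~\ref{prop:roots}. Suppose an equivalent structure in $\mathcal M$ has $\tilde\alpha\ne\alpha$. Apply Proposition~\ref{prop:tail} to $(y_1,y_2)$, with $U=\delta_1+f_1'\lambda$, $V=\delta_2+f_2'\lambda$ and $\xi=\varepsilon_1$. Together with Lemma~\ref{lem:zero}, it shows that $m$ is entire and that $\tilde\phi(z)=0$ for some $z$.

At this point $m(z)=0$, and \eqref{eq:ct} for the alternative gives $c_2=\tilde\alpha c_1$ and $c_3=\tilde\alpha c_2$. Hence $c_1c_3=c_2^2$, and Proposition~\ref{prop:roots} yields $\phi(z)=0$. Then \eqref{eq:ct} for the true structure gives $c_2=\alpha c_1$. Since $c_1=m'(z)\ne0$, we get $\tilde\alpha=\alpha$, a contradiction.
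\end{proof}

\emph{An example.} In $\mathcal I$, let $(y_1,\lambda)$ be jointly Gaussian, with any number of factors. Let $\varepsilon_2$ be a mixture of $N(0,\sigma_1^2)$ and $N(0,\sigma_2^2)$, with weights $\tau,1-\tau\in(0,1)$ and $\sigma_1^2\ne\sigma_2^2$. The zeros of the transform of $y_2$ are those of the transform of $\varepsilon_2$. They solve
\begin{equation}\label{eq:mix}
\exp\{(\sigma_1^2-\sigma_2^2)z^2/2\}=-(1-\tau)/\tau
\end{equation}
and are simple. At any of them,
\[
\alpha=\frac{\E(y_3e^{zy_2})}{\E(y_2e^{zy_2})}.
\]
This formula holds for every $\bF$, and $z$ can be found from the marginal law of $y_2$.

\subsection{The role of the assumptions}

Call the errors \emph{fully independent} if they have mean zero and $\lambda,\varepsilon_1,\dots,\varepsilon_T$ are mutually independent. The following theorem is proved in Appendix~\ref{app}.

\begin{theorem}\label{thm:sharp}
Identification fails in each of the following cases.
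\begin{enumerate}
\item \emph{Two periods.} Let $T=2$, $r=1$ and $f_1f_2\ne0$. Let $\lambda,\varepsilon_1,\varepsilon_2$ be independent, bounded and nonconstant, with mean zero. There is an equivalent structure of the same kind with $\tilde\alpha=\alpha+f_2/f_1$.
\item \emph{$p=1$ in Assumption~\ref{as:tail}(a).} Let $\bF$ have rank $T$, and let the errors be uniform and fully independent. There is a $1$-light law of $\lambda$, depending only on $r$, for which every $\tilde\alpha\in\R$ belongs to an equivalent structure with $1$-light loadings and fully independent non-Gaussian errors.
\item \emph{$p=2$ in Assumption~\ref{as:tail}(b).} With $\bF$ and the errors as in part 2, let $\lambda\sim N(0,\mathbf I)$. Every $\tilde\alpha$ belongs to an equivalent structure with $2$-light loadings and fully independent, nonconstant Gaussian errors.
\item \emph{Mean independence only.} Let $\lambda$ be bounded and the errors uniform and fully independent. For every $\bF$, every $\tilde\alpha$ belongs to an equivalent structure with bounded loadings and bounded nonconstant errors that satisfy Assumption~\ref{as:mdc} and $\E(\tilde\varepsilon_1\mid\tilde\lambda)=0$.
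\item \emph{Multiple zeros.} For every $T$, $\alpha$ and $\tilde\alpha$, there is a bounded error law with the following property. For every $\bF$ and every bounded $\lambda$ independent of the errors, the structure lies in $\mathcal M$ and is equivalent to one in $\mathcal M$ with coefficient $\tilde\alpha$.
\end{enumerate}
\end{theorem}

\section{Richer dynamics}\label{sec:ext}

\subsection{Unrestricted lags and regressors}

Proposition~\ref{prop:pair} does not use the first-order form of the model or the constancy of $\alpha$. Let $w$ be a vector of initial observations that includes $y_1$, and consider
\begin{equation}\label{eq:rec}
y_t=\sum_{s=2}^{t-1}a_{ts}y_s+h_t(w)+f_t'\lambda+\varepsilon_t,\qquad t=2,\dots,T.
\end{equation}
All the $a_{ts}$ are free, and the $h_t$ are unknown measurable functions.

\begin{theorem}\label{thm:rec}
Consider the structures \eqref{eq:rec}, with any number of factors, in which $(w,\lambda),\varepsilon_2,\dots,\varepsilon_T$ are mutually independent, these errors have mean zero, and Assumption~\ref{as:tail} holds for each of $\varepsilon_2,\dots,\varepsilon_{T-1}$. If $w$ is relevant for each of $f_2'\lambda,\dots,f_{T-1}'\lambda$, then all the $a_{ts}$ are globally identified in this class. Relevance holds for almost every $f_1$.
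\end{theorem}

\begin{proof}
Put $u_t=y_t-\sum_{s=2}^{t-1}a_{ts}y_s$. Inverting this triangular system gives $y_t=\sum_{s=2}^tG_{ts}u_s$ with $G_{tt}=1$, and the matrix $(G_{ts})$ determines the $a_{ts}$. We show by induction that its rows agree with those of any equivalent structure. Row $2$ is trivial.

Suppose rows $2,\dots,t-1$ agree. For $s<t$, the residual $u_s$ is then the same function of the data in both structures. Apply Proposition~\ref{prop:pair} to $(w,u_s,y_t)$, with $a=G_{ts}$, $\xi=\varepsilon_s$ and $\eta=\sum_{j\le t,\,j\ne s}G_{tj}\varepsilon_j$. It gives $\tilde G_{ts}=G_{ts}$, which completes the induction. The last claim follows from Proposition~\ref{prop:gen}, because $w$ is relevant whenever $y_1$ is.
\end{proof}

The index $t$ in \eqref{eq:rec} may list different variables in causal order. For instance, add $\beta x_t$ to \eqref{eq:model}, where $x_t$ depends linearly on past values of $x$ and $y$, on the same loadings, and on an error of its own. Take $w=(x_1,y_1)$ and list $x_2,y_2,x_3,y_3$. Under the conditions of Theorem~\ref{thm:rec}, three periods identify both $\alpha$ and $\beta$.

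\subsection{Nonparametric state dependence}

The instruments remain valid in the nonlinear model
\begin{equation}\label{eq:np}
y_t=g_t(y_{t-1})+f_t'\lambda+\varepsilon_t,\qquad t=2,3.
\end{equation}
Let $\mathcal N$ be the class of such structures, with any number of factors, in which:
\begin{itemize}
\item $g_2$ and $g_3$ are continuous, and $g_3$ has at most polynomial growth;
\item $\lambda$ and $\varepsilon_2$ are $p$-light for some $p>1$;
\item $\varepsilon_2$ is non-Gaussian and independent of $(y_1,\lambda)$;
\item $\varepsilon_3$ has finite variance and $\E(\varepsilon_3\mid y_1,\lambda,\varepsilon_2)=0$.
\end{itemize}
We need a completeness condition, but only for the scalar $U=g_2(y_1)+f_2'\lambda$.

\begin{theorem}\label{thm:np}
Take a structure in $\mathcal N$ that satisfies two conditions.
\begin{enumerate}
\item If $k$ is continuous on $\R$, has at most exponential growth, and $\E\{k(U)\mid y_1\}=0$ almost surely, then $k\equiv0$.
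\item The zeros of the transform $\phi$ of $\varepsilon_2$ are simple, and no zero is the midpoint of two others with the same real part.
\end{enumerate}
Then $g_3$ is globally identified in $\mathcal N$ up to an additive constant.
\end{theorem}

\begin{proof}
Take an equivalent structure in $\mathcal N$. By Lemma~\ref{lem:zero}, $\tilde\phi(z)=0$ for some $z$. Hence
\[
\E(e^{zy_2}\mid y_1)=0,\qquad\E[\{y_3-\tilde g_3(y_2)\}e^{zy_2}\mid y_1]=0.
\]
Under the true structure, the first expression equals $\phi(z)\E(e^{zU}\mid y_1)$. Condition 1 gives $\phi(z)=0$, so the second equation also holds with $g_3$ in place of $\tilde g_3$. Put $h=g_3-\tilde g_3$ and subtract. Condition 1, applied to $k(u)=e^{zu}\E\{h(u+\varepsilon_2)e^{z\varepsilon_2}\}$, gives
\begin{equation}\label{eq:conv}
\E\{h(u+\varepsilon_2)e^{z\varepsilon_2}\}=0\qquad(u\in\R).
\end{equation}

The function $h$ is a tempered distribution, and $s\mapsto\phi(z+\ii s)$ has bounded derivatives of all orders. Taking Fourier transforms in \eqref{eq:conv} yields $\phi(z+\ii s)\hat h(s)=0$. Since $h$ is real, the support of $\hat h$ is symmetric. A point $s\ne0$ in it would make both $z+\ii s$ and $z-\ii s$ zeros of $\phi$, contrary to condition 2. So $\hat h$ is supported at the origin, and $h$ is a polynomial.

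The left side of \eqref{eq:conv} now equals $\sum_{j\ge1}h^{(j)}(u)\phi^{(j)}(z)/j!$. If $h$ had degree $d\ge1$, this would be a nonzero polynomial of degree $d-1$, because $\phi'(z)\ne0$. Hence $h$ is constant.
\end{proof}

Condition 1 holds if $(y_1,\lambda)$ is Gaussian and $U$ given $y_1$ has positive variance and a nonconstant mean, by completeness of the normal location family. Condition 2 holds for the normal mixture in \eqref{eq:mix}. There $\operatorname{Re}(z^2)$ is the same at all zeros, so a vertical line contains at most two of them.

\section{Estimation}\label{sec:est}

We return to model \eqref{eq:model}. The estimator finds the zeros of an empirical transform, discards those produced by the loadings, and averages the resulting instrumental variables estimates. We treat both classes at once by setting
\begin{align*}
\text{in }\mathcal I:&\quad(Y,Y^+)=(y_2,y_3),&\Delta(z)&=\int_\R\big|\E e^{zy_2+\ii sy_1}\big|\,e^{-s^2}ds;\\
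\text{in }\mathcal M:&\quad(Y,Y^+)=(y_1,y_2),&\Delta(z)&=|c_1(z)c_3(z)-c_2(z)^2|.
\end{align*}
Let $m(z)=\E e^{zY}$ and $n(z)=\E(Y^+e^{zY})$. A hat on these functions indicates that expectations are replaced by sample means.

Retain a zero $z$ of $\hat m$ if $\hat\Delta(z)\le1/\log N$. Fix $\rho>0$, and find the smallest of the discs $|z|<j\rho$, $j=1,2,\dots$, that contains a retained zero. Let $\hat{\mathcal Z}$ be the set of retained zeros in that disc, and $\hat k$ their number, counted with multiplicity. Define
\[
\hat\alpha=\frac1{\hat k}\sum_{z\in\hat{\mathcal Z}}\operatorname{Res}_z\frac{\hat n}{\hat m},
\]
with $\hat\alpha=0$ if no zero is retained. At a simple zero, the residue is the instrumental variables estimate $\sum_iY_i^+e^{zY_i}\big/\sum_iY_ie^{zY_i}$. Retained zeros come in conjugate pairs, so $\hat\alpha$ is real. The construction uses neither $r$ nor the error law.

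\begin{theorem}\label{thm:est}
Suppose that $\varepsilon_1$ and the designated error $\xi$ are $p$-light for some $p>1$, that $\xi$ is not Gaussian, and that all errors have finite third absolute moments. Consider either a structure in $\mathcal I$, with $(f_1,f_2)$ outside a null set, or a structure in $\mathcal M$ as in Theorem~\ref{thm:M}, with $f_3$ outside the hyperplanes of Proposition~\ref{prop:roots}. For all but countably many $\rho$,
\[
\hat\alpha-\alpha=\frac1N\sum_{i=1}^N\psi(y_i)+O_p(N^{-1}),
\]
where $\psi$, given in \eqref{eq:psi}, has mean zero and finite variance. In particular, $\sqrt N(\hat\alpha-\alpha)$ converges in distribution to $N(0,\E\psi^2)$.
\end{theorem}

The proof is in Appendix~\ref{app}.

\section{Concluding remarks}\label{sec:end}

The length of the panel need not limit the dimension of heterogeneity. With light-tailed loadings and an independent non-Gaussian error in the second period, three observations identify the autoregressive coefficient for almost all factors, however many there are.

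The results have limits. They concern the dynamic coefficients, and we make no claim about the number of factors or the error variances. The limit in Theorem~\ref{thm:est} is pointwise. Its variance can be large when heterogeneity is smooth and dominates the error, because the transform of the outcome is then small near the zeros. We give no rate when the error transform has no zero, as with Gaussian errors and bounded loadings. The best rate in that case is an open question, as is the efficient way to combine the zeros when there are many.

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep1pt\parsep0pt}
\item Ahn, S. C., Lee, Y. H., and Schmidt, P. (2013). Panel data models with multiple time-varying individual effects. \emph{Journal of Econometrics}, 174:1--14.
\item Bai, J. (2024). Likelihood approach to dynamic panel models with interactive effects. \emph{Journal of Econometrics}, 240:105636.
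\item Bai, J. and Mones, P. (2025). Global identification of dynamic panel models with interactive effects. arXiv:2504.14354.
\item Bai, J. and Mones, P. (2026). Likelihood and order selection for ARMA dynamics in panel models with interactive effects. arXiv:2612.32262.
\item Bekker, P. A. and ten Berge, J. M. F. (1997). Generic global identification in factor analysis. \emph{Linear Algebra and its Applications}, 264:255--263.
\item Bonhomme, S. (2012). Functional differencing. \emph{Econometrica}, 80:1337--1385.
\item Bonhomme, S., Dano, K., and Graham, B. S. (2025). Moment restrictions for nonlinear panel data models with feedback. arXiv:2506.12569.
\item Freyberger, J. (2018). Non-parametric panel data models with interactive fixed effects. \emph{Review of Economic Studies}, 85:1824--1851.
\item Gassiat, \'E., Le Corff, S., and Leh\'ericy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. \emph{Annals of Statistics}, 50:303--323.
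\item Heckman, J. J. (1981). Heterogeneity and state dependence. In Rosen, S., editor, \emph{Studies in Labor Markets}. University of Chicago Press.
\item Holtz-Eakin, D., Newey, W., and Rosen, H. S. (1988). Estimating vector autoregressions with panel data. \emph{Econometrica}, 56:1371--1395.
\item Hoyer, P. O., Shimizu, S., Kerminen, A. J., and Palviainen, M. (2008). Estimation of causal effects using linear non-Gaussian causal models with hidden variables. \emph{International Journal of Approximate Reasoning}, 49:362--378.
\item Kagan, A. M., Linnik, Yu. V., and Rao, C. R. (1973). \emph{Characterization Problems in Mathematical Statistics}. Wiley.
\item Ledermann, W. (1937). On the rank of the reduced correlational matrix in multiple-factor analysis. \emph{Psychometrika}, 2:85--93.
\item Lewbel, A., Schennach, S. M., and Zhang, L. (2024). Identification of a triangular two equation system without instruments. \emph{Journal of Business \& Economic Statistics}, 42:14--25.
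\item Lukacs, E. (1970). \emph{Characteristic Functions}, second edition. Griffin.
\item Marcinkiewicz, J. (1939). Sur une propri\'et\'e de la loi de Gauss. \emph{Mathematische Zeitschrift}, 44:612--618.
\item Mattner, L. (1993). Some incomplete but boundedly complete location families. \emph{Annals of Statistics}, 21:2158--2162.
\item Mityagin, B. S. (2020). The zero set of a real analytic function. \emph{Mathematical Notes}, 107:529--530.
\item Reiers{\o}l, O. (1950). Identifiability of a linear relation between variables which are subject to error. \emph{Econometrica}, 18:375--389.
\end{list}}

\appendix
\section{Remaining proofs}\label{app}

\subsection*{Proof of Theorem~\ref{thm:sharp}}

As noted after \eqref{eq:stack}, it suffices to write the law of $y$ as that of $\mu+\tilde\bG\tilde\varepsilon$, with $\mu$ serving as the alternative loadings.

\emph{Part 1.} With $\tilde\alpha=\alpha+f_2/f_1$,
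\[
y=\bG\delta+f_1\lambda\,(1,\tilde\alpha)'+\varepsilon_1(1,\alpha)'+\varepsilon_2(0,1)'.
\]
Take $\tilde\varepsilon=(f_1\lambda,\varepsilon_2)'$, $\tilde\lambda=\varepsilon_1$, $\tilde\bF=(1,\alpha-\tilde\alpha)'$ and $\tilde\delta=\tilde\bG^{-1}\bG\delta$.

\emph{Parts 2 and 3.} Since $\bF$ has rank $T$, there are $v_1,\dots,v_T\in\R^r$ such that $\bG\bF v_t$ is column $t$ of $\tilde\bG$. Suppose that $\lambda$ has the law of $\lambda_h+h\sum_tv_t\omega_t$, where $h>0$ and $\lambda_h,\omega_1,\dots,\omega_T$ are independent of each other and of $\varepsilon$. Then $y$ has the law of
\[
\bG(\delta+\bF\lambda_h+\varepsilon)+\tilde\bG(h\omega),
\]
and we may take $\tilde\varepsilon=h(\omega-\E\omega)$.

For part 3, let the $\omega_t$ be standard normal and $\lambda_h\sim N(0,\mathbf I-h^2\sum_tv_tv_t')$, with $h$ small.

For part 2, give $\lambda$ the density $P(x)\propto\exp(-\sqrt{1+\|x\|^2})$. Each partial derivative of $P$, of any order, is bounded in absolute value by a multiple of $P$. For small $h$, the function
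\[
P_h=\prod_{t=1}^T(1+h\,v_t'\nabla)P
\]
therefore lies between $P/2$ and $2P$. It integrates to one, so it is the density of a $1$-light vector $\lambda_h$. Its characteristic function at $s$ is that of $\lambda$ multiplied by $\prod_t(1-\ii hs'v_t)$. The decomposition thus holds with standard exponential $\omega_t$.

\emph{Part 4.} The density of $y$ is bounded away from zero on a small ball centered at any point $y^\circ$ in the support of $\bG(\delta+\bF\lambda)$. Let $\omega$ be uniform on $[-1,1]^T$. For small $h>0$, and then small $\tau>0$, the law of $y$ dominates $\tau$ times the law of $y^\circ+h\tilde\bG\omega$. It is therefore a mixture of that law, with weight $\tau$, and the law of some bounded vector $y^*$.

Take $\omega$, $y^*$ and a Bernoulli variable $D$ with mean $\tau$ to be independent. Put $\mu=Dy^\circ+(1-D)y^*$ and $\tilde\varepsilon=hD\omega$. Then $\mu+\tilde\bG\tilde\varepsilon$ has the law of $y$. Each $\tilde\varepsilon_t$ has mean zero given $(D,y^*,\omega_1,\dots,\omega_{t-1})$, and hence given $\mu$ and the earlier errors.

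\emph{Part 5.} Let $\mathbf Q=\bG^{-1}\tilde\bG$, which is lower triangular with unit diagonal. Let $\omega_{sj}$, $1\le s\le j\le T$, be independent, uniform on $[-1,1]$ and independent of $\lambda$. Put $S_{st}=\sum_{j=t}^T\omega_{sj}$ and
\[
\varepsilon_t=S_{tt}+\sum_{s<t}Q_{ts}\{S_{st}-(T-t+1)\,\omega_{s,t-1}\}.
\]
Let $\mathcal G_t$ be generated by $\lambda$ and, for each $s\le t$, by $\omega_{ss},\dots,\omega_{s,t-1}$ and $S_{st}$. These $\sigma$-fields increase, and $\varepsilon_t$ is $\mathcal G_t$-measurable. Given $\mathcal G_{t-1}$, the variables $\omega_{s,t-1},\dots,\omega_{sT}$ are exchangeable for each $s<t$. Each term in braces therefore has conditional mean zero, as does $S_{tt}$. So the structure lies in $\mathcal M$.

Now put $\tilde\varepsilon=(\omega_{1T},\dots,\omega_{TT})'$. The coefficient of $\omega_{sT}$ in $\varepsilon_t$ is $Q_{ts}$. Hence $\varepsilon=\mathbf Q\tilde\varepsilon+\zeta$, where $(\lambda,\zeta)$ is bounded and independent of $\tilde\varepsilon$. It follows that $y=\bG(\delta+\bF\lambda+\zeta)+\tilde\bG\tilde\varepsilon$, which is again a structure in $\mathcal M$. In this example every zero of the transform of $\varepsilon_1$ has multiplicity $T$. \qed

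\subsection*{Proof of Theorem~\ref{thm:est}}

Let $\phi$ be the transform of $\xi$, which has a zero by Lemma~\ref{lem:zero}. Put
\[
g(z)=n(z)-\alpha m'(z)=\E\{(Y^+-\alpha Y)e^{zY}\},\qquad\hat g=\hat n-\alpha\hat m'.
\]
The identities \eqref{eq:basic} now hold on all of $\C$, so $m=A\phi$ and $g=B\phi$.

\emph{Step 1: two population facts.} We claim that
\begin{enumerate}
\item[(i)] at a zero of $m$, $\Delta$ vanishes if and only if $\phi$ does;
\item[(ii)] $g/m$ has no pole at a zero of $\phi$.
\end{enumerate}
In $\mathcal M$, (i) is Proposition~\ref{prop:roots}. Fact (ii) holds because $g=B\phi$ and the zeros of $m$ are simple.

In $\mathcal I$, $\Delta(z)=0$ if and only if
\[
\E(e^{zy_2}\mid y_1)=\phi(z)\,e^{z(\alpha y_1+\delta_2)}\,\E(e^{zf_2'\lambda}\mid y_1)
\]
vanishes almost surely. So (i) follows from relevance, which holds for almost every $(f_1,f_2)$ by Proposition~\ref{prop:gen}. For (ii), let $L(z,v)=\E\exp(z\alpha y_1+v'\lambda)$, an entire function with $L(0,0)=1$. Then
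\[
\frac{g(z)}{m(z)}=\delta_3+f_3'\,\frac{\nabla_vL}{L}(z,zf_2).
\]
Let $z_0$ be a zero of $\phi$, so that $z_0\ne0$. Write $L=(z-z_0)^jL_0$, with $L_0$ entire and $L_0(z_0,\cdot)\not\equiv0$. Since $\nabla_vL/L=\nabla_vL_0/L_0$, there is no pole at $z_0$ unless $L_0(z_0,z_0f_2)=0$. For each $f_1$, Lemma~\ref{lem:null} makes this a null set of $f_2$. The corresponding set of pairs $(f_1,f_2)$ is Borel, because the Taylor coefficients of $L$ at $z_0$ are continuous in $(v,f_1)$. By Fubini's theorem and the countability of the zeros, (ii) holds for almost every $(f_1,f_2)$.

\emph{Step 2: uniform convergence.} Exclude the countably many $\rho$ for which some circle $|z|=j\rho$ contains a zero of $m$. Let $\mathcal K$ be the smallest disc $|z|<j\rho$ that contains a zero of $\phi$.

Each sample mean used by the estimator averages independent entire functions. By H\"older's inequality, their second moments are bounded on compact sets. Cauchy's formula bounds the largest error on the closure of $\mathcal K$ by a constant times the average absolute error on a larger circle. That average has expectation $O(N^{-1/2})$. For the sample mean of $e^{zy_2+\ii sy_1}$, this bound is uniform in $s$. Hence $\hat m-m$, $\hat g-g$ and $\hat\Delta-\Delta$ are $O_p(N^{-1/2})$ uniformly on the closure of $\mathcal K$.

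\emph{Step 3: selection.} Surround the zeros of $\phi$ in $\mathcal K$ by small disjoint circles of equal radius, whose closed discs contain no other zero of $m$ and meet no circle $|z|=j\rho$. Let $\mathcal C$ be their union, positively oriented. Let $k$ be the number of zeros of $m$ that it encloses, counted with multiplicity.

At a zero of $\hat m$ in $\mathcal K$, Step 2 gives $m=O_p(N^{-1/2})$. All such zeros therefore lie within $O_p(N^{-\kappa})$ of the zeros of $m$, for some $\kappa>0$. The function $\Delta$ is Lipschitz on the closure of $\mathcal K$. By (i), $\hat\Delta$ is $O_p(N^{-\kappa})$, with $\kappa\le1/2$, at the zeros of $\hat m$ enclosed by $\mathcal C$. With probability tending to one, it is bounded away from zero at the others. With probability tending to one, $\hat{\mathcal Z}$ thus consists of the enclosed zeros, and $\hat k=k$ by Rouch\'e's theorem.

\emph{Step 4: expansion.} On this event, the residue theorem and the argument principle give
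\[
\hat\alpha-\alpha=\frac1{2\pi\ii k}\oint_{\mathcal C}\frac{\hat g(z)}{\hat m(z)}\,dz.
\]
On $\mathcal C$, $m$ is bounded away from zero. By Step 2, uniformly on $\mathcal C$,
\[
\frac{\hat g}{\hat m}=\frac gm+\frac{\hat g-(g/m)\hat m}{m}+O_p(N^{-1}).
\]
The first term integrates to zero by (ii). The second contributes the sample mean of
\begin{equation}\label{eq:psi}
\psi(y)=\frac1{2\pi\ii k}\oint_{\mathcal C}\frac{e^{zY}}{m(z)}\Big\{Y^+-\alpha Y-\frac{g(z)}{m(z)}\Big\}\,dz.
\end{equation}
The integrand has mean zero at each $z$, and its second moment is bounded on $\mathcal C$. By conjugate symmetry, $\psi$ is real. The central limit theorem completes the proof. \qed

\end{document}
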